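\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{notation}[definition]{Notation}
\newtheorem{observation}[definition]{Observation}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\DeclareMathOperator{\pr}{Pr}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}

\title{A Chernoff Bound for the Halfspace Depth of a Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
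\begin{abstract}
Halfspace depth measures how central a point is in a distribution on $\R^d$, and it is usually estimated by the depth of the point in a sample of size $n$. At a point of depth $\alpha$, earlier distribution-free error bounds contain a logarithm of either $1/\alpha$ or $n\alpha/d$. In this paper, we use convexity to remove the logarithm. For every distribution and every fixed point, the expected error is $O(\sqrt{\alpha d/n})$. For $d\geq2$ and $d/n\leq\alpha\leq1/2$, no estimator has a smaller order of worst-case error over depths at most $\alpha$. For $0<\alpha\leq3/4$, the error probabilities obey the binomial Chernoff bound $e^{-L}$, up to a factor $(2+L/d)^{O(d)}$. The proof applies to random convex programs in which up to half of the sampled constraints are discarded optimally. It also shows that empirical risk minimization, with a least-norm rule for ties, learns halfspaces with an excess error of optimal order in the dimension, the sample size, and the error of the best halfspace.
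\end{abstract}
\maketitle

\section{Introduction}
A data depth function orders the points of $\R^d$ from the outskirts of a distribution to its center, and so it supplies multivariate ranks, quantiles, and medians (see \cite{ZS}). The classical example is the halfspace depth of Hodges \cite{Hodges} and Tukey \cite{Tukey}. Points of small depth are the candidates for outliers. At such a point, an estimate is useful only if its error is small in comparison with the depth itself. We write $\mathcal{H}(q)$ for the family of closed halfspaces that contain $q$.

\begin{definition}
Let $X_1,\dots,X_n$ be independent copies of an $\R^d$-valued random variable $X$. The {\em halfspace depth} and the {\em sample halfspace depth} of $q\in\R^d$ are
$$
D(q)=\inf_{H\in\mathcal{H}(q)}\pr(X\in H)\qquad\text{and}\qquad D_n(q)=n^{-1}\min_{H\in\mathcal{H}(q)}\#\{i:X_i\in H\}.
$$
\end{definition}

Donoho and Gasko \cite{DG} deduced the convergence of $D_n$ to $D$ from the uniform law of large numbers for halfspaces. Burr and Fabrizio \cite{BF} proposed that the geometry of depth should give better error probabilities than this general law does. Under Lipschitz and tail conditions, they bounded the probability of a uniform error larger than a fixed $\varepsilon$ by $O(n^{3(d-1)/2}e^{-2n\varepsilon^2})$. We follow their proposal at a single point, and we obtain a bound whose analogue for general Vapnik-\v{C}hervonenkis (VC) classes is false. Let
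$$
\kl(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}\qquad(0\leq x\leq1,\ 0<y<1).
$$

\begin{theorem}\label{theorem:depth}
There is an absolute constant $C$ with the following property. Let $X$ have any distribution on $\R^d$, let $n\geq1$, fix $q\in\R^d$, and put $\alpha=D(q)$.
\begin{enumerate}
\item For every $t\geq0$, with probability at least $1-2e^{-t}$,
$$
|D_n(q)-\alpha|\leq C\sqrt{\frac{\alpha(d+t)}{n}}+\frac tn.
$$
\item If $0<\alpha\leq3/4$, then for every $L\geq0$,
$$
\pr\big(n\kl(D_n(q),\alpha)\geq L\big)\leq\left(2+\frac Ld\right)^{Cd}e^{-L}.
$$
\end{enumerate}
\end{theorem}

The condition $\alpha\leq3/4$ holds whenever $\pr(X=q)\leq1/2$, since almost every hyperplane through $q$ has probability $\pr(X=q)$. The exponent $L$ in (2) is that of a single binomial proportion, and the factor in front depends on $n$ and $\alpha$ only through $L$. The order of the error cannot be improved by any estimator.

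\begin{theorem}\label{theorem:minimax}
There are absolute constants $c,C>0$ such that, for all $d\geq2$, $n\geq1$, $q\in\R^d$, and $0<\alpha\leq1/2$,
$$
c\min\Big\{\alpha,\sqrt{\frac{\alpha d}{n}}\Big\}\leq\inf_T\sup\E|T-D(q)|\leq\sup\E|D_n(q)-D(q)|\leq C\min\Big\{\alpha,\sqrt{\frac{\alpha d}{n}}\Big\}.
$$
The suprema are over all distributions with $D(q)\leq\alpha$, and the infimum is over all estimators $T=T(X_1,\dots,X_n)$.
\end{theorem}

The best earlier estimates that we know have $d\log(1/\alpha)$ or $d\log(2+n\alpha/d)$ in place of $d$. We deduce Theorem \ref{theorem:depth} from Theorem \ref{theorem:main}, which concerns optimization problems in which some random constraints may be violated. That theorem has two further consequences. For optimal discarding, it removes a logarithm from the sample size given by the theorem of Campi and Garatti \cite{CG11}. It also extends the optimal bound for separable linear classification of Bousquet, Hanneke, Moran, and Zhivotovskiy \cite{BHMZ} to data that are not separable.

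In Section \ref{section:background}, we write depth as an optimization problem and review earlier estimates. Section \ref{section:tools} contains the probabilistic tools, and Section \ref{section:main} contains the proofs of Theorems \ref{theorem:main} and \ref{theorem:depth}. In Section \ref{section:examples}, we prove Theorem \ref{theorem:minimax}, give the two applications, and show that two natural strengthenings fail. Section \ref{section:conclusion} lists some open questions.

Throughout, $C$ denotes an absolute constant whose value may change from line to line.

\section{Background on Halfspace Depth and Violated Constraints}\label{section:background}

\subsection{Halfspace Depth as an Optimization Problem}
The following definition is a version of the LP-type problems of \cite{MSW}. Such problems with violated constraints were studied in \cite{Matousek}. We write $\preceq$ for the lexicographic order on $\R^\ell$. The first coordinate of a solution plays the role of its cost, and the others break ties.

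\begin{definition}\label{definition:program}
Let $\cZ$ be a measurable space of {\em constraints}, and let $\cW\subseteq\R^\ell$ be a nonempty Borel set of {\em solutions}. For each $w\in\cW$, let $A_w\subseteq\cZ$ be the set of constraints that $w$ {\em violates}. A finite set $S\subseteq\cZ$ is {\em feasible} if some solution violates no member of $S$. These data form a {\em program of dimension $d$}, where $d\geq1$, if the following hold for every feasible $S$:
\begin{enumerate}
\item Among the solutions that violate no member of $S$, there is a least one, $\opt(S)$.
\item There is a set $B\subseteq S$, called a {\em basis}, with $\#B\leq d$ and $\opt(B)=\opt(S)$.
\end{enumerate}
\end{definition}

We always assume that $\{(w,z):z\in A_w\}$ is measurable and that the feasible tuples of each length form a measurable set on which $\opt$ is measurable. For halfspace depth these objects are semialgebraic, so the assumption holds.

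\begin{observation}\label{observation:stable}
If $B$ is a basis of $S$ and $B\subseteq S'\subseteq S$, then $\opt(B)\preceq\opt(S')\preceq\opt(S)$. Hence $\opt(S')=\opt(S)$.
\end{observation}

It is well known that convex programs have this form.

\begin{proposition}\label{proposition:convex}
Let $K\subseteq\R^d$ be nonempty, closed, and convex, and let $f:K\to\R$ be continuous and convex, with compact sublevel sets. For $z\in\cZ$, let $F_z\subseteq\R^d$ be closed and convex. Identify $u\in K$ with $(f(u),u)\in\R^{d+1}$, and put $A_u=\{z:u\notin F_z\}$. These data form a program of dimension $d$.
\end{proposition}
\begin{proof}
For feasible $S$, the solution $u=\opt(S)$ exists by compactness. The set $K'=\{v\in K:v\prec u\}$ is convex, because $f$ is convex and the lexicographically negative vectors form a convex cone. The sets $K'$ and $F_z$, $z\in S$, have no common point. By Helly's theorem, some subfamily with at most $d+1$ members has no common point. This subfamily includes $K'$, since all the other sets contain $u$. Its remaining members give a basis.
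\end{proof}

\begin{notation}
Let $Z_1,\dots,Z_n$ be independent constraints with a common distribution $P$. For solutions $v$ and $w$, put
$$
V(w)=P(A_w),\qquad N(w)=\#\{i:Z_i\in A_w\},\qquad\rho(v,w)=P(A_v\triangle A_w).
$$
\end{notation}

\begin{proposition}\label{proposition:depthprogram}
Fix $q\in\R^d$. In Proposition \ref{proposition:convex}, take $\cZ=K=\R^d$, $f(u)=\|u\|$, and $F_x=\{u:\langle u,x-q\rangle\geq1\}$. With $Z_i=X_i$,
$$
D(q)=\inf_uV(u)\qquad\text{and}\qquad nD_n(q)=\min_uN(u).
$$
\end{proposition}
\begin{proof}
Both depths are infima over the halfspaces $H_u=\{x:\langle u,x-q\rangle\leq0\}$ with $u\neq0$. We have $A_0=\R^d$. For $u\neq0$, the set $A_u$ contains $H_u$, and $A_{ru}$ decreases to $H_u$ as $r\to\infty$.
\end{proof}

We distinguish two kinds of solutions that depend on the sample.

\begin{definition}
A solution $w$ is {\em basic} if $w=\opt(\{Z_i:Z_i\notin A_w\})$. It is {\em efficient} if $N(v)>N(w)$ for every $v\prec w$.
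\end{definition}

A basic solution results from discarding some constraints and optimizing over the rest. An efficient solution results from the best choice of a given number of constraints to discard.

\begin{lemma}\label{lemma:efficient}
Every efficient solution is basic. If some solution has $N(w)\leq k$, then there is a least such solution, and it is efficient.
\end{lemma}
\begin{proof}
For a solution $v$, put $v'=\opt(\{Z_i:Z_i\notin A_v\})$. Then $v'\preceq v$ and $N(v')\leq N(v)$, so $v'=v$ when $v$ is efficient. There are finitely many solutions of the form $v'$. The least of them with $N(v')\leq k$ is therefore the least of all solutions with $N\leq k$. Every solution before it has $N>k$, so it is efficient.
\end{proof}

The proof also shows that efficiency is decided by finitely many comparisons. Thus the events considered below are measurable.

\subsection{Earlier Error Estimates}
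The theory of VC classes gives the following bound, which does not improve at points of small depth.

\begin{proposition}[See \cite{Talagrand} and {\cite[Chapter 13]{BLM}}]\label{proposition:VC}
For every distribution on $\R^d$ and every $t\geq0$, with probability at least $1-e^{-t}$, all closed halfspaces $H$ satisfy
$$
|n^{-1}\#\{i:X_i\in H\}-\pr(X\in H)|\leq C\sqrt{(d+t)/n}.
$$
\end{proposition}

At a point of depth $0<\alpha\leq1/2$, two methods give an error of order $\sqrt{\alpha s/n}+s/n$ with probability $1-e^{-t}$. The first uses relative deviation bounds for VC classes \cite{LLS,HS}, and it gives $s=d\log(1/\alpha)+t$.

The second uses convexity. Consider a convex program in $d$ variables whose solution violates $k$ discarded constraints. Under existence and uniqueness assumptions, Campi and Garatti \cite{CG11} bound the probability that $V>\varepsilon$ by
\begin{equation}\label{equation:CG}
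\binom{k+d-1}{k}\sum_{i=0}^{k+d-1}\binom ni\varepsilon^i(1-\varepsilon)^{n-i};
\end{equation}
see also \cite{Calafiore}. Because of the first binomial coefficient, this method gives $s=d\log(2+n\alpha/d)+t$. Romao, Papachristodoulou, and Margellos \cite{RPM} remove that coefficient for a particular discarding scheme. Their scheme need not make the optimal choice, which is the choice that defines depth.

Bounds without a logarithm are known when no constraint is discarded \cite{GW,CG08,BHMZ}. For depth, this case asks only whether $D_n(q)>0$. Hayakawa, Lyons, and Oberhauser \cite{HLO} show that this has probability at least $1/2$ when $n\geq3d/\alpha$. Related estimates for depth regions and medians appear in \cite{Brunel,MS}, and sample depth in the tails of a distribution is studied in \cite{SKV}.

\section{Additional Tools}\label{section:tools}
In this section, we recall the classical tail bounds and derive three estimates from them. Here and in Section \ref{section:main}, we fix a program of dimension $d$ and a distribution $P$.

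\subsection{The Chernoff and Bernstein Inequalities}
The identity $\kl(x,y)=\int_x^y\frac{s-x}{s(1-s)}\,ds$ gives
\begin{equation}\label{equation:kl}
\kl(x,y)\geq\frac{(x-y)^2}{2\max\{x,y\}},\qquad\text{and}\qquad\kl(x,y)\leq\frac{(y-x)^2}{2x(1-y)}\quad\text{if }0<x\leq y.
\end{equation}

\begin{lemma}[See {\cite[Chapter 2]{BLM}}]\label{lemma:classical}
Let $0<y\leq x\leq1$ with $y<1$. A binomial variable with $n$ trials and success probability at most $y$ is at least $nx$ with probability at most $e^{-n\kl(x,y)}$.

Let $\xi$ be a sum of independent centered variables, each bounded in absolute value by $b$, and suppose that $\operatorname{Var}\xi\leq v$. Then, for $x>0$ and $t\geq0$,
$$
\pr(\xi\geq x)\leq\exp\left(-\frac{x^2}{2(v+bx/3)}\right)\qquad\text{and}\qquad\pr(\xi>\sqrt{2vt}+bt)\leq e^{-t}.
$$
In particular, a binomial variable with mean at most $v$ exceeds $2v+2t$ with probability at most $e^{-t}$.
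\end{lemma}

\subsection{Random Subsamples}
The next lemma is the subsampling argument of Clarkson and Shor \cite{CS}. It replaces a basic solution by a solution that is independent of most of the sample.

\begin{lemma}\label{lemma:subsample}
Fix $m>0$ and put $p=d/(d+m)$. Independently of the sample, let $R$ contain each index $i\leq n$ independently with probability $p$. Put $w_R=\opt(\{Z_i:i\in R\})$ when this set is feasible. Then, for any measurable property $Q$ of a solution and the sample,
$$
\pr(\text{some basic $w$ with $N(w)\leq m$ has $Q$})\leq\big(e(1+m/d)\big)^d\pr(\text{$w_R$ exists and has $Q$}).
$$
\end{lemma}
\begin{proof}
Fix a sample for which such a $w$ exists. Choose at most $d$ indices that give a basis of the sampled constraints that $w$ satisfies. If $R$ contains these indices and no index of a violated constraint, then $w_R=w$ by Observation \ref{observation:stable}. This has probability at least $p^d(1-p)^m$, and $(1-p)^{-m}=(1+d/m)^m\leq e^d$.
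\end{proof}

A first consequence is the following variant of the bound (\ref{equation:CG}).

\begin{lemma}\label{lemma:crude}
If $0\leq\beta\leq\varepsilon\leq7/8$ and $\varepsilon>0$, then
$$
\pr(\text{some basic $w$ has $N(w)\leq n\beta$ and $V(w)\geq\varepsilon$})\leq\big(e^9(1+n\varepsilon/d)\big)^de^{-n\kl(\beta,\varepsilon)}.
$$
\end{lemma}
\begin{proof}
Apply Lemma \ref{lemma:subsample} with $m=n\varepsilon$. For $0<s\leq1$, put $\varphi=1-\varepsilon+\varepsilon s\geq1/8$. Given $R$ and $(Z_i)_{i\in R}$, the other constraints are independent with distribution $P$. Markov's inequality for $s^{N(w_R)}$ gives
$$
\pr(w_R\text{ exists},\ N(w_R)\leq n\beta,\ V(w_R)\geq\varepsilon)\leq s^{-n\beta}\,\E\varphi^{n-\#R}=s^{-n\beta}\big(\varphi+p(1-\varphi)\big)^n.
$$
Now $\varphi+p(1-\varphi)\leq\varphi(1+8p\varepsilon)$ and $np\varepsilon\leq d$. So the right side is at most $e^{8d}(s^{-\beta}\varphi)^n$. Finally, $\inf_ss^{-\beta}\varphi=e^{-\kl(\beta,\varepsilon)}$.
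\end{proof}

\subsection{Solutions with Too Many Violations}
For efficient solutions, deviations in the other direction do not depend on the dimension.

\begin{lemma}\label{lemma:upper}
Let $0<a<b\leq1$. With probability at least $1-e^{-n\kl(b,a)}$, no efficient $w$ has both $N(w)\geq nb$ and $V(v)\leq a$ for some $v\preceq w$.
\end{lemma}
\begin{proof}
We may assume that $Y=\{v:V(v)\leq a\}$ is nonempty. There is a sequence $v_1,v_2,\dots$ in $Y$ such that each $v\in Y$ satisfies $v_j\preceq v$ for all large $j$. To find it, minimize the coordinates over $Y$ one after another. Either this produces a least element, or there is a first coordinate whose infimum is not attained. In the second case, take a minimizing sequence for that coordinate.

If $w$ is as in the statement, then $N(v_j)\geq N(w)\geq nb$ for all large $j$. By Fatou's lemma and Lemma \ref{lemma:classical}, this has probability at most $e^{-n\kl(b,a)}$.
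\end{proof}

\section{Main Result}\label{section:main}
The VC method covers all of the sets $A_w$ of a given probability, and the size of the cover grows as that probability decreases. The method of Lemma \ref{lemma:crude} pays for all basic solutions, and their number grows with the sample. We cover only the solutions whose violation probability is nearly minimal among their predecessors. The size of this cover depends only on $d$ and the relative accuracy.

The proof has three parts. First, we establish the covering bound. Second, we show that the relevant efficient solutions lie in the covered set. Third, we use chaining down to the scale at which the covering bound stops, and we use Lemma \ref{lemma:subsample} below that scale. For $a>0$, put
$$
\cW_a=\{w\in\cW:V(v)\geq a\text{ for all }v\preceq w\}.
$$

\begin{proposition}\label{proposition:packing}
Let $a,\delta>0$. Suppose that $w_1,\dots,w_M\in\cW_a$ satisfy $V(w_i)\leq a+\delta/8$ for all $i$ and $\rho(w_i,w_j)\geq\delta$ for all $i\neq j$. Then
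$$
M\leq\big(50(1+a/\delta)\big)^{4d}.
$$
\end{proposition}

We prove this by estimating, in two ways, the small probability that an auxiliary sample misses one of the sets $A_{w_i}$. Auxiliary samples have been used to bound packing numbers since the work of Dudley \cite{Dudley}, and they are used in \cite{AH} to reduce depth queries to emptiness queries. The upper estimate in the proof is of the kind found in \cite{GW,CG08}.

\begin{proof}
Assume that $M\geq2$, and put $r=2\log M/\delta$. Let $\Pi$ be a Poisson process on $\cZ$ with intensity $rP$. Let $\xi$ be the number of indices $i$ for which $\Pi$ has no point in $A_{w_i}$. For $i\neq j$,
$$
P(A_{w_i}\cup A_{w_j})=\tfrac12\big(V(w_i)+V(w_j)+\rho(w_i,w_j)\big)\geq a+\delta/2.
$$
Since $e^{-r\delta/2}=1/M$, it follows that
$$
\E\xi\geq Me^{-r(a+\delta/8)}=M^{3/4}e^{-ra}\qquad\text{and}\qquad\E\xi^2\leq Me^{-ra}+M^2e^{-r(a+\delta/2)}=2Me^{-ra}.
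$$
By the Cauchy-Schwarz inequality,
\begin{equation}\label{equation:lower}
\pr(\xi>0)\geq\frac{(\E\xi)^2}{\E\xi^2}\geq\frac12\sqrt M\,e^{-ra}.
\end{equation}

For the upper estimate, put each point of $\Pi$ into $\Pi'$ independently with probability $p=d/(d+ra)$, and put the remaining points into $\Pi''$. These are independent Poisson processes. Suppose that $\xi>0$. Then $\Pi$ is feasible and $\opt(\Pi)\preceq w_i$ for some $i$, so $V(\opt(\Pi))\geq a$. With conditional probability at least $p^d$, the process $\Pi'$ contains a basis of $\Pi$. In that case $\opt(\Pi')=\opt(\Pi)$, so $V(\opt(\Pi'))\geq a$ and $\opt(\Pi')$ violates no point of $\Pi''$. By independence, the probability that both of these hold is at most $e^{-(1-p)ra}$. Since $pra\leq d$,
\begin{equation}\label{equation:upper}
\pr(\xi>0)\leq p^{-d}e^{-(1-p)ra}\leq\big(e(1+ra/d)\big)^de^{-ra}.
\end{equation}

Put $y=M^{1/(4d)}>1$, so that $ra/d=8(a/\delta)\log y$. Comparing (\ref{equation:lower}) with (\ref{equation:upper}) and taking $d$th roots gives
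$$
y^2\leq2e\big(1+8(a/\delta)\log y\big)\leq2e(1+8a/\delta)\,y.
$$
Hence $y\leq50(1+a/\delta)$.
\end{proof}

We can now prove the general theorem. It makes no assumption on the VC dimension of the sets $A_w$, and it makes no assumption of general position.

\begin{theorem}\label{theorem:main}
There is an absolute constant $C$ with the following property. Consider a program of dimension $d$ and any distribution $P$. Let $0\leq\beta\leq\varepsilon\leq3/4$ with $\varepsilon>0$, and put $L=n\kl(\beta,\varepsilon)$. Then
$$
\pr(\text{some efficient $w$ has $N(w)\leq n\beta$ and $V(w)\geq\varepsilon$})\leq\left(2+\frac Ld\right)^{Cd}e^{-L}.
$$
\end{theorem}

\begin{proof}
Call a solution {\em bad} if it has the three properties in the statement. Put
$$
m=n\varepsilon,\qquad\Delta=n(\varepsilon-\beta),\qquad\lambda=L/d,\qquad\mu=m/d.
$$
Let $\lambda_0\geq2$ be a sufficiently large absolute constant. If $\lambda\leq\lambda_0$, the claimed bound exceeds $1$ for large $C$. If $\mu\leq\lambda^{12}$, it follows from Lemmas \ref{lemma:efficient} and \ref{lemma:crude}. We therefore assume that
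$$
\lambda_0<\lambda<\mu^{1/12}.
$$
In particular, $\mu$ is large. The constants in Steps 1--3 do not depend on $\lambda_0$. Put
$$
\Gamma=d\mu^{2/3},\qquad\tau=\frac{\sqrt{mL}}{\lambda}=d\sqrt{\mu/\lambda}\geq d\mu^{11/24},\qquad G(w)=nV(w)-N(w).
$$
By (\ref{equation:kl}), we have $\Delta\leq\sqrt{2mL}\leq\sqrt2\,d\mu^{13/24}$. Hence
$$
\Delta\leq\Gamma\leq m/6.
$$
Every bad solution has $G(w)\geq\Delta$.

\smallskip
\noindent{\em Step 1: Restricting the solutions.} Put $a=(m-2\Gamma)/n$, and define the deterministic set
$$
\cT=\{w\in\cW_a:nV(w)\leq m+\Gamma\}.
$$
If a bad solution lies outside $\cT$, then one of the following events occurs:
\begin{enumerate}
\item Some basic $w$ has $nV(w)\geq m+\Gamma$ and $N(w)\leq m$.
\item Some basic $w$ has $nV(w)\geq m$ and $N(w)\leq m-\Gamma$.
\item Some efficient $w\notin\cW_a$ has $N(w)\geq m-\Gamma$.
\end{enumerate}
Lemma \ref{lemma:crude} applies to the first two, because $(m+\Gamma)/n\leq7/8$. Lemma \ref{lemma:upper} applies to the third. By (\ref{equation:kl}), each of the three exponents is at least $\Gamma^2/(3m)=d\mu^{1/3}/3$. Since $L<d\mu^{1/12}$, the union of these events has probability at most
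$$
3(C\mu)^de^{-d\mu^{1/3}/3}\leq e^{-L}.
$$
This proves the theorem if $\cT$ is empty, so assume that it is not.

\smallskip
\noindent{\em Step 2: Chaining.} Put $\sigma_j=4^{-j}m/\lambda^2$. We have $\sigma_0\geq d\mu^{5/6}\geq24\Gamma$. Let $J\geq0$ be the largest integer with $\sigma_J\geq24\Gamma$. Then $\sigma_J<96\Gamma$ and $J\leq\log\mu$.

On $\cT$, we have $a\leq V\leq a+3\Gamma/n$. Thus Proposition \ref{proposition:packing} applies with $\delta=\sigma_j/n$ for $0\leq j\leq J$. Let $\cT_j$ be a maximal subset of $\cT$ whose points are pairwise at $\rho$-distance at least $\sigma_j/n$. Then
\begin{equation}\label{equation:nets}
\#\cT_j\leq(100\cdot4^j\lambda^2)^{4d}.
\end{equation}
For $w\in\cT$, let $\pi_j(w)$ be the first point of $\cT_j$, in a fixed enumeration, with $n\rho(w,\pi_j(w))<\sigma_j$.

For fixed $v$ and $w$, the difference $G(w)-G(v)$ is the sum over $i$ of the independent centered variables
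\begin{equation}\label{equation:terms}
V(w)-V(v)-\mathbf{1}\{Z_i\in A_w\}+\mathbf{1}\{Z_i\in A_v\}.
\end{equation}
They are bounded by $2$, and their variances sum to at most $n\rho(v,w)$. For $1\leq j\leq J$, put $t_j=L+j+\log\#\cT_j$. By (\ref{equation:nets}), we have $t_j\leq CjL$. By Lemma \ref{lemma:classical}, outside an event of probability at most $\sum_{j\geq1}e^{-L-j}\leq e^{-L}$,
$$
G(v)-G(\pi_{j-1}(v))\leq\sqrt{2\sigma_{j-1}t_j}+2t_j\qquad\text{for all }1\leq j\leq J\text{ and }v\in\cT_j.
$$
Apply $\pi_{J-1},\dots,\pi_0$ in turn. Outside this event, for each $v\in\cT_J$ we obtain $v_0\in\cT_0$ with
$$
G(v)-G(v_0)\leq C\sum_{j=1}^J\big(2^{-j}\sqrt j\,\tau+jL\big)\leq C\big(\tau+d\mu^{1/12}\log^2\mu\big)\leq C\tau.
$$

\smallskip
\noindent{\em Step 3: The last link.} We claim that, with probability at least $1-e^{-L}$,
\begin{equation}\label{equation:lastlink}
G(w)-G(\pi_J(w))\leq C\tau\qquad\text{for every basic $w\in\cT$ with $N(w)\leq m$.}
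\end{equation}
Take $p$, $R$, and $w_R$ from Lemma \ref{lemma:subsample}, and put
$$
t=L+d\log\big(e(1+\mu)\big)+\log(3\,\#\cT_J)\leq Cd\mu^{1/12}.
$$
Outside an event of probability at most $(2+\#\cT_J)e^{-t}$, the following three statements hold.
\begin{enumerate}
\item We have $\#R\leq2pn+2t$.
\item Every $v\in\cT_J$ satisfies $\#\{i\in R:Z_i\in A_v\}\leq4d+2t$.
\item If $w=w_R$ exists and lies in $\cT$, and $v=\pi_J(w)$, then the sum of the terms (\ref{equation:terms}) over $i\notin R$ is at most $\sqrt{2\sigma_Jt}+2t$.
\end{enumerate}
All three follow from Lemma \ref{lemma:classical}. In the second, the count is binomial with mean at most $p(m+\Gamma)\leq2d$. In the third, we condition on $R$ and $(Z_i)_{i\in R}$, which determine $w$ and $v$.

For these $w$ and $v$, we have $V(w)-V(v)\leq3\Gamma/n\leq\varepsilon$. So the sum of the terms (\ref{equation:terms}) over $i\in R$ is at most
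$$
\varepsilon\,\#R+4d+2t\leq6d+4t.
$$
Adding the two sums gives
$$
G(w)-G(v)\leq C\big(\sqrt{\Gamma t}+d+t\big)\leq Cd\mu^{3/8}\leq C\tau.
$$
Now apply Lemma \ref{lemma:subsample} to the property that a solution lies in $\cT$ and fails this inequality. It shows that (\ref{equation:lastlink}) fails with probability at most
$$
\big(e(1+\mu)\big)^d(2+\#\cT_J)e^{-t}\leq e^{-L}.
$$

\smallskip
\noindent{\em Step 4: The coarsest net.} Outside the exceptional events of Steps 1--3, the existence of a bad solution implies that some $v\in\cT_0$ has
$$
G(v)\geq\Delta-C_1\tau,
$$
where $C_1$ is an absolute constant. Put $s^2=m(1-\varepsilon)\geq m/4$. The second bound in (\ref{equation:kl}) gives
$$
\Delta^2\geq2L(m-\Delta)(1-\varepsilon)\geq2L(s^2-\Gamma)\geq mL/6.
$$
In particular, $\tau\leq3\Delta/\lambda$. Take $\lambda_0>6C_1$ and put $x=\Delta(1-3C_1/\lambda)$. Then $0<x\leq\Gamma$ and $x\leq\Delta-C_1\tau$.

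For fixed $v\in\cT_0$, we have $|nV(v)-m|\leq2\Gamma$, so $\operatorname{Var}G(v)\leq s^2+2\Gamma$. By Lemma \ref{lemma:classical} with $b=1$,
\begin{align*}
-\log\pr(G(v)\geq x)&\geq\frac{x^2}{2(s^2+3\Gamma)}\geq L\cdot\frac{s^2-\Gamma}{s^2+3\Gamma}\left(1-\frac{6C_1}{\lambda}\right)\\
&\geq L\left(1-16\mu^{-1/3}-\frac{6C_1}{\lambda}\right)\geq L-(16+6C_1)d.
\end{align*}
By (\ref{equation:nets}), a bad solution therefore exists with probability at most
$$
3e^{-L}+(100\lambda^2)^{4d}e^{(16+6C_1)d}e^{-L}\leq(2+\lambda)^{Cd}e^{-L}.
$$
This completes the proof.
\end{proof}

Since the logarithm grows sublinearly, for each absolute constant $C$ there is an absolute constant $C'$ such that, for all $t\geq0$,
\begin{equation}\label{equation:invert}
(2+L/d)^{Cd}e^{-L}\leq e^{-t}\qquad\text{whenever}\qquad L\geq2t+C'd.
\end{equation}
This gives a form of the theorem that is easier to apply.

\begin{corollary}\label{corollary:bernstein}
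Fix $0\leq k\leq n/2$ and $t\geq0$. With probability at least $1-e^{-t}$, every efficient $w$ with $N(w)\leq k$ satisfies
$$
nV(w)\leq k+C\sqrt{k(d+t)}+C(d+t).
$$
\end{corollary}
\begin{proof}
Put $L_0=2t+C'd$ and $m=k+\sqrt{2kL_0}+2L_0$, so that $(m-k)^2\geq2mL_0$. If $m\leq3n/4$, then $n\kl(k/n,m/n)\geq L_0$ by (\ref{equation:kl}). Theorem \ref{theorem:main} and (\ref{equation:invert}) then give $nV(w)<m$ with the stated probability. If $m>3n/4$, then $k+2(m-k)>n\geq nV(w)$ always.
\end{proof}

We now return to halfspace depth.

\begin{proof}[Proof of Theorem \ref{theorem:depth}]
For each $H\in\mathcal{H}(q)$, the number $nD_n(q)$ is at most the number of sample points in $H$. Letting $\pr(X\in H)$ tend to $\alpha$ shows that $nD_n(q)$ is stochastically dominated by a binomial variable with parameters $n$ and $\alpha$. By Lemma \ref{lemma:classical},
\begin{equation}\label{equation:easyside}
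\pr\big(D_n(q)>\alpha+\sqrt{2\alpha t/n}+t/n\big)\leq e^{-t}.
\end{equation}

Suppose that $0<\alpha\leq3/4$. For $\beta\geq\alpha$, the same domination gives $\pr(D_n(q)\geq\beta)\leq e^{-n\kl(\beta,\alpha)}$. For $\beta\leq\alpha$, use the program of Proposition \ref{proposition:depthprogram}. If $D_n(q)\leq\beta$, then Lemma \ref{lemma:efficient} provides an efficient $u$ with $N(u)\leq n\beta$. Every solution has $V(u)\geq\alpha$. So Theorem \ref{theorem:main}, with $\varepsilon=\alpha$, bounds $\pr(D_n(q)\leq\beta)$. On each side of $\alpha$, choose $\beta$ with $n\kl(\beta,\alpha)=L$. If there is no such $\beta$, that side contributes nothing. Adding the two bounds and increasing $C$ proves (2).

For (1), it remains to bound $\alpha-D_n(q)$ from above. If $0<\alpha\leq3/4$, combine (2) with (\ref{equation:kl}) and (\ref{equation:invert}). If $\alpha>3/4$, use Proposition \ref{proposition:VC}. If $\alpha=0$, there is nothing to prove.
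\end{proof}

The binomial domination also bounds $\pr(D_n(q)\leq\beta)$ from below by a binomial tail. Hence the exponential rate $\kl(\beta,\alpha)$ of the lower tail is exact for every distribution covered by Theorem \ref{theorem:depth}(2).

The pointwise bound also controls the depths of all the data points and the largest sample depth.

\begin{corollary}
Let $X$ have any distribution on $\R^d$, and let $n\geq2$ and $t\geq0$. Each of the following holds with probability at least $1-2e^{-t}$.
\begin{enumerate}
\item With $s=d+t+\log n$, every $i\leq n$ satisfies $|D_n(X_i)-D(X_i)|\leq C\sqrt{D(X_i)s/n}+Cs/n$.
\item With $\alpha_*=\sup_qD(q)$, we have $|\max_qD_n(q)-\alpha_*|\leq C\sqrt{\alpha_*(d+t)/n}+C(d+t)/n$.
\end{enumerate}
\end{corollary}
\begin{proof}
The number $nD_n(X_i)-1$ is $n-1$ times the depth of $X_i$ among the other sample points. For (1), condition on $X_i$, apply Theorem \ref{theorem:depth} with $t+\log n$ in place of $t$, and take a union bound.

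For the lower bound in (2), apply the lower tail estimate above at a point of depth at least $\alpha_*-1/n$. For the upper bound, we may assume that $\alpha_*<1$. Let $\alpha_*<\alpha<1$. The interiors of the closed halfspaces of probability less than $\alpha$ cover $\R^d$. Finitely many suffice, because $2d$ of them cover the complement of a cube. By Helly's theorem, $d+1$ suffice. Thus $n\max_qD_n(q)$ is at most the largest of $d+1$ binomial variables with success probabilities less than $\alpha$. Apply Lemma \ref{lemma:classical} with $t+\log(d+1)$, and let $\alpha$ decrease to $\alpha_*$.
\end{proof}

\section{Examples}\label{section:examples}
We first give the distributions that prove Theorem \ref{theorem:minimax}. They hide a non-Gaussian direction inside a Gaussian distribution, as in \cite{DKS}, and we analyze them by the standard $\chi^2$ method for mixtures \cite{IS}.

\begin{example}\label{example:hidden}
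Let $d\geq2$, $q=0$, and $0<\alpha\leq1/2$. Let $\nu$ be the standard Gaussian measure on the hyperplane $e_d^\perp$, and put
$$
P_0=(1-2\alpha)\delta_{e_d}+2\alpha\nu.
$$
Every halfspace containing $0$ has $\nu$-measure at least $1/2$. For a unit vector $v\in e_d^\perp$, the halfspace $H_v=\{x:\langle v+e_d,x\rangle\leq0\}$ has $P_0(H_v)=\alpha$. So $D(0)=\alpha$ under $P_0$.

Put $z_0=\sqrt{2\log2}$. Let $h(z)=\sign(z)$ for $|z|\leq z_0$, and let $h(z)=-\sign(z)$ otherwise. For a standard normal variable $g$,
$$
\E h(g)=0,\qquad\E gh(g)=\sqrt{2/\pi}\,\big(1-2e^{-z_0^2/2}\big)=0,\qquad\E h(g)\sign(g)>\tfrac13,
$$
where the last inequality uses $z_0>1$. For $0<\theta\leq1$, define $P_v$ by replacing $\nu$ in $P_0$ with the measure of density $1+\theta h(\langle v,x\rangle)$ with respect to $\nu$. Under $P_v$,
$$
D(0)\leq P_v(H_v)\leq\alpha(1-\theta/3).
$$
\end{example}

\begin{proof}[Proof of Theorem \ref{theorem:minimax}]
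For the lower bound, translate $q$ to $0$ and take $\theta^2=\min\{1,(d-1)/(8n\alpha)\}$ in Example \ref{example:hidden}. Let $v$ and $v'$ be independent uniform unit vectors in $e_d^\perp$, and let $Q$ be the average of $P_v^{\otimes n}$ over $v$. The Hermite expansion of $h$ has no terms of degree $0$ or $1$, and $\E h(g)^2=1$. Hence
$$
\Big|\int h(\langle v,x\rangle)h(\langle v',x\rangle)\,d\nu(x)\Big|\leq\langle v,v'\rangle^2.
$$
It follows that
$$
1+\chi^2(Q,P_0^{\otimes n})\leq\E\big(1+2\alpha\theta^2\langle v,v'\rangle^2\big)^n\leq\E e^{(d-1)\langle v,v'\rangle^2/4}\leq\E e^{g^2/4}=\sqrt2.
$$
The last inequality holds because the even moments of $\sqrt{d-1}\,\langle v,v'\rangle$ are at most those of $g$. So the total variation distance between $Q$ and $P_0^{\otimes n}$ is less than $1/2$. The depth under $P_0$ exceeds the depth under every $P_v$ by at least $\alpha\theta/3$. Therefore, the risk of any estimator under $P_0$ and its average risk under the $P_v$ sum to at least $\alpha\theta/6$. Since $\alpha\theta\geq\frac14\min\{\alpha,\sqrt{\alpha d/n}\}$, the lower bound follows.

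For the upper bound, write $D=D(q)$ and $D_n=D_n(q)$. Since $\E D_n\leq D$, we have $\E|D_n-D|\leq2\,\E(D-D_n)_+$. We may assume that $D>0$. By (\ref{equation:kl}),
$$
(D-D_n)_+\leq\min\big\{D,\sqrt{2D\kl(D_n,D)}\big\}.
$$
Theorem \ref{theorem:depth}(2) and (\ref{equation:invert}) give $\E\kl(D_n,D)\leq Cd/n$, and Jensen's inequality finishes the proof.
\end{proof}

The next two examples apply Theorem \ref{theorem:main} to problems outside data depth.

\begin{example}[Learning halfspaces]
Let $(X,Y)$ have any distribution on $\R^d\times\{-1,1\}$, and put $Z=Y\cdot(X,1)\in\R^{d+1}$. The affine classifier with coefficients $u\in\R^{d+1}$ has error $\err(u)=\pr(\langle u,Z\rangle\leq0)$, where points on its boundary count as errors. The best error $\alpha=\inf_u\err(u)$ is the depth of the origin with respect to $Z$.

Given independent copies $Z_1,\dots,Z_n$, let $\hat u$ minimize $N(u)=\#\{i:\langle u,Z_i\rangle<1\}$. Break ties by least norm and then lexicographically. By Proposition \ref{proposition:depthprogram}, the classifier $\hat u$ minimizes the number of training errors. We claim that, for every $t\geq0$, with probability at least $1-2e^{-t}$,
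\begin{equation}\label{equation:learning}
\err(\hat u)\leq\alpha+C\sqrt{\frac{\alpha(d+t)}{n}}+C\,\frac{d+t}{n}.
\end{equation}
Indeed, one of the vectors $\pm e_{d+1}$ has $N\leq n/2$. Together with (\ref{equation:easyside}), this shows that, with probability at least $1-e^{-t}$,
$$
N(\hat u)\leq k:=\min\{n/2,\ n\alpha+\sqrt{2n\alpha t}+t\}.
$$
By Lemma \ref{lemma:efficient}, $\hat u$ is efficient in a program of dimension $d+1$. Since $\err(\hat u)\leq V(\hat u)$, Corollary \ref{corollary:bernstein} gives (\ref{equation:learning}).

An excess error of order $\sqrt{\alpha d/n}$ is unavoidable in the worst case when $\alpha$ is bounded away from $1/2$ and $n\alpha/d$ is large \cite{DL}. When $\alpha=0$, Inequality (\ref{equation:learning}) is the optimal bound that \cite{BHMZ} proves for the hard-margin support vector machine. The corresponding statement for general VC classes is false. Hanneke, Larsen, and Zhivotovskiy \cite{HLZ} construct classes on which every learner that outputs a member of the class loses a factor of order $\sqrt{\log(1/\alpha)}$.
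\end{example}

\begin{example}[Chance constraints]
Consider the convex program of Proposition \ref{proposition:convex} with $K$ compact. The sets $A_u$ can have infinite VC dimension, even when $d=2$. Fix $0<\varepsilon\leq1/2$, $0<\gamma<1/2$, and $t\geq0$. Suppose that some $u\in K$ has $V(u)\leq(1-2\gamma)\varepsilon$. Since $V$ is lower semicontinuous, there is such a point $u_*$ of least cost. Let $\hat u$ be the least solution that violates at most $(1-\gamma)\varepsilon n$ sampled constraints. If
$$
n\geq C\,\frac{d+t}{\gamma^2\varepsilon},
$$
then, with probability at least $1-2e^{-t}$, the solution $\hat u$ exists, $f(\hat u)\leq f(u_*)$, and $V(\hat u)<\varepsilon$.

The first two assertions follow from Lemma \ref{lemma:classical}, applied to $N(u_*)$, and Lemma \ref{lemma:efficient}. The third follows from Theorem \ref{theorem:main} and (\ref{equation:invert}). In both cases, (\ref{equation:kl}) shows that the exponent is at least $n\gamma^2\varepsilon/2$. The sample size that results from (\ref{equation:CG}) has $d\log(1/\gamma)$ in place of $d$.
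\end{example}

The last two examples show the limits of these results.

\begin{example}[The point must be fixed]
Let $X$ be uniform on the $M$ vertices of a convex polygon, and let $n=\lceil\frac12M\log M\rceil$. Each vertex has depth $1/M$. By the coupon collector's theorem, with probability tending to $1$ as $M\to\infty$, some vertex is missing from the sample. That vertex has sample depth $0$, and $n\kl(0,1/M)\geq\frac12\log M$. So Theorem \ref{theorem:depth} cannot hold for all $q$ simultaneously.

The $M$ singletons form a class of VC dimension $1$. Their least probability is $1/M$, and their least empirical probability is $0$. So the analogue of Theorem \ref{theorem:depth} also fails for the infimum over a general VC class.
\end{example}

\begin{example}[The discarding must be optimal]
Let $K$ be the convex hull of the points $u_j=(j,j^2)$, $1\leq j\leq M$, and let $f(x,y)=y$. Put $p=1/(M^2+2M)$ and $n=M/p$. For each $j$, give probability $p$ to each of the vertical constraints $x\leq j$ and $x\geq j$. Give probability $Mp$ to the slanted constraint $y\geq2jx-j^2+1$. The point $u_j$ violates $M-1$ vertical constraints and the $j$th slanted constraint. Hence $nV(u_j)=m:=2M^2-M$.

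Let $M\to\infty$. With probability tending to $1$, every vertical constraint is sampled, and then every $u_j$ is basic. By the moderate deviation estimate for binomial variables, each slanted constraint is sampled at most $M^2-M\sqrt{\log M}$ times with probability $M^{-1/2+o(1)}$. These $M$ events are pairwise negatively correlated, so one of them occurs with probability tending to $1$.

Let $j$ index a least frequent slanted constraint. Given the slanted counts, the remaining $2M^2+O_P(M)$ samples are independent and uniform among the vertical constraints. So $u_j$ violates $M^2-M+O_P(M)$ of them. Thus, with probability tending to $1$, some basic solution has $nV=m$ and $N\leq m-\frac12M\sqrt{\log M}$. Here $d=2$, and the corresponding exponent is $L\geq\frac1{16}\log M$. Hence Theorem \ref{theorem:main} is false with ``basic'' in place of ``efficient,'' even for linear programs in the plane.
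\end{example}

\section{Conclusion}\label{section:conclusion}
At a fixed point, the sample halfspace depth is as accurate as a binomial proportion, apart from a factor of order $\sqrt d$. In the worst case, no estimator avoids this factor. This supports the view of \cite{BF} that geometry gives information about depth which VC theory cannot. The relevant property is Proposition \ref{proposition:packing}: the nearly minimal halfspaces at a point have packing numbers that are bounded in terms of the dimension and the relative accuracy alone.

We have not optimized the constants, and we do not know the smallest power of $2+L/d$ that is possible in Theorem \ref{theorem:main}. It would also be interesting to know whether a suitably chosen sample median has true depth at least $\alpha_*-O(\sqrt{\alpha_*d/n})$ for every distribution. Our results control its sample depth, but they do not answer this question.

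\end{document}
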